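\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\TA{T_{\rm A}}
\def\TD{T_{\rm D}}
\def\eps{\varepsilon}
\def\Fb{\bar F}
\allowdisplaybreaks

\begin{document}

\title{AoI Violation Probability Without Feedback: Sharp Worst-Case Exponents for the GI/GI/1/1, GI/GI/1/2* and FCFS Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a source that sends status updates through a non-preemptive server with i.i.d.\ service times. Let $p^*$ be the least probability of the Age of Information (AoI) exceeding a given limit that is achievable when the source observes the server. We determine how much is lost when the source has no feedback and relies on a queue. With a periodic source whose rate may be tuned freely to the service-time distribution and the age limit, a First-Come-First-Serve (FCFS) queue achieves $O((p^*)^{1/2})$, and the GI/GI/1/1 and GI/GI/1/2* systems both achieve $O((p^*)^{3/4})$. The constants are absolute. In the worst case over service-time distributions, all three orders are optimal even among arbitrary feedback-free arrival processes. We then consider all disciplines that start services only at arrivals and departures and never leave the server idle after an arrival. For periodic sources the best exponent in this class is exactly $6/7$, and a one-packet buffer with an age threshold attains it. For arbitrary feedback-free sources the exponent in this class is at most $7/8$.
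\end{abstract}

\section{Introduction}
A controller that acts on remote measurements needs those measurements to be recent. The Age of Information (AoI), which is the time since the newest received update was generated, makes this requirement precise~\cite{kaul}. A reliability target is then a bound on the \emph{violation probability}, the probability that AoI exceeds an age limit $d$.

Two lines of research address this quantity. In the first, the source does not see the server, and a queue decides which packets are transmitted. The GI/GI/1/1 system drops packets that find the server busy, while the GI/GI/1/2* system stores the newest of them. Their exponential versions were studied in~\cite{costa}. AoI distributions for several special cases were derived in~\cite{inoue,kesidis}, and the mean AoI without a buffer in~\cite{soysal}. Champati, Al-Zubaidy and Gross~\cite{source} gave expressions and bounds for the violation probability in both systems. They noted that the two are hard to compare~\cite[Remark~2]{source}, and observed numerically that the best sampling rate can be finite. In~\cite{fcfs} they optimized the rate of a periodic source under First-Come-First-Serve (FCFS), and asked how far the resulting violation probability is from the optimum.

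In the second line of research, the source receives instantaneous feedback and generates packets at will. It can then be better to wait after a delivery than to sample at once~\cite{yates,sun}. Sun and Cyr~\cite{suncyr} showed that a threshold policy is optimal for non-decreasing age penalties, which include the violation probability, and compared it numerically with periodic sampling. We denote the optimal violation probability by $p^*$.

We know of no result that bounds the violation probability of these queues in terms of $p^*$ for general service times. The closest guarantees, such as those of~\cite{bedewy} for new-better-than-used service times, bound an additive gap in mean AoI and do not control a small tail probability. Sampling very fast does not settle the matter either. It leads to the zero-wait policy, whose violation probability can stay above $1/3$ while $p^*\to0$ (Remark~1).

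In this paper, we show that the loss is governed by power laws and we find their exponents. Throughout, service is non-preemptive, service times are i.i.d.\ with finite mean, and the source may be tuned to their distribution and to $d$ with no limit on its rate. The contributions are as follows.
\begin{itemize}
\item The best periodic source achieves at most $14(p^*)^{3/4}$ in the GI/GI/1/1 system and at most $10(p^*)^{3/4}$ in the GI/GI/1/2* system. In the worst case, no feedback-free source, renewal or not, improves either order.
\item After rate optimization, the violation probability of each of these two systems is at most a constant times the $3/4$ power of the other's. Both comparisons are sharp, so neither system dominates.
\item Under FCFS the best periodic source achieves at most $8\sqrt{p^*}$, and this order is again optimal in the worst case. This answers the question of~\cite{fcfs}, with the non-preemptive optimum as the benchmark.
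\item We consider all \emph{prompt} disciplines (Definition~\ref{def:prompt}). For periodic sources their best worst-case exponent is exactly $6/7$. It is attained by serving the stored packet only when the current age exceeds a threshold. For arbitrary feedback-free sources the exponent is at most $7/8$.
\end{itemize}
Switching between two dropping rules according to the age was proposed in~\cite{kavitha}, for mean AoI with Poisson arrivals and preemption. Related controls are packet deadlines~\cite{kam} and waiting at the server~\cite{zou}.

Section~\ref{sec:notation} defines the model, and Section~\ref{sec:general} develops the tools common to all systems. Sections~\ref{sec:11}, \ref{sec:12} and~\ref{sec:fcfs} treat GI/GI/1/1, GI/GI/1/2* and FCFS. Section~\ref{sec:prompt} treats general prompt disciplines, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Definitions}\label{sec:notation}
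The system is initially empty. Packets arrive at the instants they are generated, and there are finitely many in any bounded interval. The $k$th service starts at $S_k$, carries a packet generated at $\TA(k)\le S_k$, and ends at $\TD(k)=S_k+X_k\le S_{k+1}$. We set $S_k=\infty$ if there is no $k$th service. The waiting time is $W_k=S_k-\TA(k)$. A packet that arrives at a departure instant can start service at that instant.

The $X_k$ are positive and i.i.d., and $X,X'$ denote independent copies. We write $m=\E[X]<\infty$ and $\Fb(x)=\P(X>x)$. An \emph{instance} is a distribution of $X$ together with an age limit $d>0$. All policies are causal: $X_k,X_{k+1},\dots$ are independent of the history up to the start of service $k$.

The AoI is $\Delta(t)=t-\max\{\TA(k):\TD(k)\le t\}$, with $\max\emptyset=0$. Following the tagging argument of~\cite{fcfs}, we call a time $t>0$ \emph{late} if no packet generated at or after $t$ is delivered by $t+d$. This is equivalent to $\Delta(t+d)>d$. Let $\Lambda(H)$ be the expected Lebesgue measure of the late times in $[0,H]$. The violation probability is
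\[
P=\limsup_{H\to\infty}\Lambda(H)/H .
\]
It equals $\lim_{t\to\infty}\P(\Delta(t)>d)$ whenever that limit exists. All our lower bounds also hold for the lower limit. The benchmark $p^*$ is the infimum of $P$ over all causal policies, including those with feedback.

A source is \emph{open-loop}, or feedback-free, if its arrival times are independent of the service times. The queue may then know all the arrival times in advance. A source is \emph{periodic} if its arrival times are $0,T,2T,\dots$. We write $P_1$, $P_2$ and $P_{\rm F}$ for the infimum of $P$ over $T>0$ in the GI/GI/1/1, GI/GI/1/2* and infinite-buffer FCFS systems, respectively. We keep these names for the disciplines when the arrivals are not renewal.

\begin{definition}\label{def:prompt}
A discipline is \emph{prompt} if services start only at arrival or departure instants, and every arrival instant lies in some service interval $[S_k,\TD(k))$.
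\end{definition}

At each departure, a prompt discipline either starts a stored packet or waits for the next arrival. It may use any buffer size and any causal rule. All three systems above are prompt. Some such restriction is needed, since a server that may refuse arrivals while idle can imitate a feedback policy when $T$ is small.

Finally, $|\cdot|$ denotes Lebesgue measure, and
\[
\varphi(u)=\Fb(d-u),\qquad G(y)=\int_0^y\varphi(u)\,du .
\]
The function $G$ is non-decreasing, convex and $1$-Lipschitz, with $G(0)=0$ and $G(y)\ge(y-d)^+$. Moreover,
\begin{equation}\label{eq:G}
G(y)=\E\big[\min\{y,(y+X-d)^+\}\big].
\end{equation}

\section{General Results: The Optimum and Bounds}\label{sec:general}

\subsection{The Optimal Violation Probability}
Suppose that packets are served in order of generation, and put $B_k=S_{k+1}-\TA(k)$. A time $t\in(\TA(k),\TA(k+1)]$ is late exactly when $\TD(k+1)>t+d$. The late part of this interval therefore has length
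\begin{equation}\label{eq:cycle}
\min\{\TA(k+1)-\TA(k),\,(B_k+X_{k+1}-d)^+\}.
\end{equation}
This is the counterpart of the quantity $g(k)$ in~\cite[Lemma~1]{source}. By~\eqref{eq:G}, its mean given the history up to $S_{k+1}$ is at most $G(B_k)$, with equality if $W_{k+1}=0$.

The next formula is essentially~\cite[Theorem~1]{suncyr}, which is stated for regenerative policies. We include a proof because we use it for all causal policies.

\begin{lemma}\label{lem:opt}
For every instance,
\[
p^*=\inf_{\theta\ge0}\frac{\E[G(\max\{X,\theta\})]}{\E[\max\{X,\theta\}]} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\textit{\textbf{Remark 1:}} The choice $\theta=0$ is the zero-wait policy. Let $d=1$ and $\delta\le1/2$. Let $X=2$ with probability $\delta$ and $X=\delta^2$ otherwise. The ratio is at least $1/3$ for $\theta=0$ and at most $5\delta$ for $\theta=1/2$.

Our upper bounds use $p^*$ only through the following lemma.

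\begin{lemma}\label{lem:L}
If $p^*<p\le1$, there is $L\ge m$ such that
\begin{equation}\label{eq:L}
\E[G(X)]\le pL,\quad G(L)\le pL,\quad \varphi(L/2)\le2p .
\end{equation}
For each $s\in(0,1]$ there are $z\ge L$ and $T\in[L/5,L/4]$ such that $z/T$ is an integer and
\begin{equation}\label{eq:z}
G(z)=pL/s,\qquad \Fb(z)\le s .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\theta$ whose ratio in Lemma~\ref{lem:opt} is at most $p$, and let $L=\E[\max\{X,\theta\}]$. Monotonicity of $G$ gives the first inequality, and Jensen's inequality gives the second. The third follows from $G(L)\ge\varphi(L/2)L/2$.

Since $G$ is continuous and unbounded, some $z\ge L$ has $G(z)=pL/s$. Then $\Fb(z)G(z)\le\E[G(X)]$ gives $\Fb(z)\le s$. Take $T=z/\lceil4z/L\rceil$.
\end{proof}

We prove each upper bound for $p>p^*$ and let $p\downarrow p^*$; the bounds are trivial if $p^*=1$. In these proofs $L$ is given by Lemma~\ref{lem:L}, and
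\[
r=m/L,\qquad \alpha=\Fb(L/4)\le4r .
\]

\subsection{Upper Bounds for Periodic Sources}
\begin{definition}
Let $z$ be a positive multiple of $T$, or $z=\infty$. The system $Q(T,z)$ has a source of period $T$ and a buffer that holds the newest waiting packet. At a departure it serves the newest packet if the AoI just after the departure exceeds $z$. Otherwise it empties the buffer and serves the first packet that arrives at or after that instant.
\end{definition}

Thus $Q(T,\infty)$ is D/GI/1/1 and $Q(T,T)$ is D/GI/1/2*. Put $V_k=W_k+X_k$. We have $W_1=0$ and
\begin{equation}\label{eq:rec}
(B_k,W_{k+1})=
\begin{cases}
(T\lceil V_k/T\rceil,\ 0),&V_k\le z,\\
(V_k,\ V_k\bmod T),&V_k>z .
\end{cases}
\end{equation}
In particular $W_k<T$, $B_k\le X_k+2T$ and $W_{k+1}\le(V_k-z)^+$. Also, $W_k$ is independent of $X_k$. We write $\pi_k=\P(W_k>0)$.

\begin{lemma}\label{lem:Q}
In $Q(T,z)$,
\begin{equation}\label{eq:slow}
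P\le\limsup_{n\to\infty}\frac1{nT}\sum_{k=1}^n\E[G(B_k)] .
\end{equation}
Moreover,
\begin{equation}\label{eq:fast}
P_1\le p/r,\qquad P_2\le p/r .
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:cycle}, $\Lambda(H)\le\E\sum_{k:\TA(k)\le H}G(B_k)$. The sum has at most $H/T+1$ terms, which proves~\eqref{eq:slow}.

By the elementary renewal theorem, the expected number of terms is also at most $H/m+o(H)$. The event $\{\TA(k)\le H\}$ is independent of $X_k$, and $G(B_k)\le G(X_k)+2T$. Hence $P\le(pL+2T)/m$. Letting $T\to0$ proves~\eqref{eq:fast}.
\end{proof}

The next lemma bounds the cost of serving a packet that has waited.

\begin{lemma}\label{lem:stale}
For $0\le w\le L/4\le y$,
\begin{align*}
\E[G(X+w)]\le{}&pL+w\big(4p+\Fb(y)^2\big)\\
&+2\,\P(\tfrac L4<X\le y)\big(G(y+w)-G(y)\big).
\end{align*}
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:shift}
\E[G(X+w)-G(X)]=\int_0^w\P(X+X'+u>d)\,du .
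\end{equation}
Split the event in the integrand into three cases. If one of $X,X'$ is at most $L/4$, the other exceeds $d-L/2$, which has probability at most $2\varphi(L/2)\le4p$. Both exceed $y$ with probability $\Fb(y)^2$. In the remaining case one lies in $(L/4,y]$ and the other exceeds $d-y-u$. This has probability at most $2\P(L/4<X\le y)\varphi(y+u)$. Now integrate over $u$.
\end{proof}

\subsection{Lower Bounds for Open-Loop Sources}\label{sec:lower}
We use the four instances of Table~\ref{tab}, with $d=6$ and $0<\eps\le1/100$. In each, a service is \emph{long}, of length $23/4$, with probability $q$. It takes the listed values with the probabilities in parentheses. Otherwise it is \emph{short}, of length $\eps$. Hence $X<6$, $\eps\le\P(X\ne\eps)=\P(X\ge1)\le3\eps$, and $m\le19\eps$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Instances for the lower bounds}\label{tab}
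\centering
\begin{tabular}{|c|l|c|}
\hline
&Values other than short and long&$q$\\ \hline
$F_1$&$3\ (\eps)$;\quad $3+4\eps\ (\eps^2)$&$\eps^3$\\ \hline
$F_2$&uniform on $[1,3]$ $(\eps)$;\quad $3\ (\eps)$&$\eps^3$\\ \hline
$F_3$&$\frac32+\eps\ (\eps)$;\quad $3\ (\eps^2)$;\quad $\frac92-\eps\ (\eps^5)$&$\eps^6$\\ \hline
$F_4$&$3-4\eps\ (\eps)$;\quad $3\ (\eps^2)$;\quad $3+4\eps\ (\eps^5)$&$\eps^7$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:inst}
In each of these instances, $\E[G(X)]=O(\eps q)$ and $p^*=O(\eps q)$.
\end{lemma}
\begin{proof}
Since $G(1/4)=0$, Lemma~\ref{lem:opt} with $\theta=1/4$ gives
\[
p^*\le4\E[G(X)]\le4\E[(X+X'-6)^+].
\]
A pair containing a short service contributes nothing. The other pairs containing a long service contribute $O(\eps q)$. The remaining pairs contribute nothing in $F_2$. In $F_1$, $F_3$ and $F_4$ they exceed $6$ with probabilities $O(\eps^3)$, $O(\eps^7)$ and $O(\eps^7)$, and by at most $8\eps$, $3$ and $8\eps$, respectively.
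\end{proof}

Our aim in each case is to show $P\ge cq$ for an absolute $c>0$. If $q=\eps^j$, Lemma~\ref{lem:inst} then yields, for every small $p$, an instance with $p^*\le p$ and $P\ge c'p^{j/(j+1)}$.

We condition on the arrival times, so that they are deterministic. No constant below depends on them. Let $b(t)$ be the time since the last arrival at or before $t$, truncated at $1/4$. Let $e(t)$ be the time until the first arrival at or after $t$, truncated at $1$. When there is no such arrival, the function takes its truncation value. Put
\[
\tilde e(t)=e(t)\mathbf 1\{b(t)>\eps\},\quad \Gamma=\{t\in[0,H]:b(t)=\tfrac14\}.
\]
Let $N$ be the number of services that start in $[0,H]$, and let $\sum_k$ run over them. We write $A\lesssim\Lambda$ if $A\le C\Lambda(H)+C_\eps$ for all $H$, where $C$ is absolute and $C_\eps$ depends only on $\eps$. It suffices to prove $qH\lesssim\Lambda$.

The next lemma lists the costs that a prompt discipline incurs. Part (a) penalizes sparse arrivals, (b) frequent services, and (c) stale packets. Part (d) expresses the choice, at a departure, between waiting and serving a stale packet.

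\begin{lemma}\label{lem:costs}
Consider a prompt discipline and an instance of Table~\ref{tab}, and let $h=\P(X=3)$. Then:
\begin{enumerate}
\item[(a)] $q|\Gamma|\lesssim\Lambda$.
\item[(b)] $q\eps\,\E[N]\lesssim\Lambda$.
\item[(c)] $h^2\,\E\sum_kb(S_k)\lesssim\Lambda$.
\item[(d)] For every $x$, with $w=\P(X=x)$ and $w'=\P(X\ge6-x)$,
\[
w\,\E\sum_k\min\{w'e(S_k+x),\,h^2b(S_k+x)\}\lesssim\Lambda .
\]
In GI/GI/1/1 the minimum can be replaced by its first argument.
\item[(e)] For each arrival time $a$, some service starts in $(a-\eps,a]$ with probability at least an absolute constant $c_0>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:costs}.
\end{proof}

A source can try to avoid the cost in (d) by placing arrivals where services are likely to end. The following lemma shows that no arrival pattern does this cheaply for two nearby service times at once. The reason is that the average of $b$ would then have to decrease forever.

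\begin{lemma}\label{lem:drift}
In the setting of Lemma~\ref{lem:costs}, let $x\in[1,4]$. If
\[
q\,\E\sum_k\Big[\frac{\tilde e(S_k+x)}{\eps}+\tilde e(S_k+x+4\eps)\Big]\lesssim\Lambda ,
\]
then $qH\lesssim\Lambda$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

\section{The GI/GI/1/1 System}\label{sec:11}
With a periodic source, this system rounds every service time up to a multiple of $T$. We limit the cost of rounding by making the point $z$ of Lemma~\ref{lem:L} such a multiple.

\begin{theorem}\label{thm:11}
(i) For every instance, $P_1\le14(p^*)^{3/4}$.

(ii) There is $c>0$ such that, for every sufficiently small $p>0$, some instance has $p^*\le p$ while every open-loop source has $P\ge cp^{3/4}$ in the GI/GI/1/1 system.
\end{theorem}
\begin{proof}
(i) Take $z,T$ from Lemma~\ref{lem:L} with $s=\sqrt p$, and use $Q(T,\infty)$. Each $B_k$ is distributed as $B=T\lceil X/T\rceil$. Note that $G(B)-G(X)\le T\varphi(B)\le T$. We split $\E[G(B)-G(X)]$ over four events.
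\begin{itemize}
\item If $X\le L/4$, then $B\le L/2$. The contribution is at most $2pT$.
\item If $L/4<X\le z$, then $B\le z$. The contribution is at most $\alpha G(z)=\alpha pL/s$.
\item If $z<X\le d-L/2$, then $\varphi(B)\le\Fb(L/4)=\alpha$. The contribution is at most $s\alpha T$.
\item The event $X>d-L/2$ has probability at most $2p$. The contribution is at most $2pT$.
\end{itemize}
Using~\eqref{eq:L}, \eqref{eq:slow} and $L\le5T$, we get
\begin{equation}\label{eq:11}
P_1\le9p+6\alpha\sqrt p\le9p+24r\sqrt p .
\end{equation}
If $r<p^{1/4}/5$, this is at most $14p^{3/4}$. Otherwise~\eqref{eq:fast} gives $P_1\le5p^{3/4}$.

(ii) Use $F_1$. Lemma~\ref{lem:costs}(d), applied with $x=3$ and with $x=3+4\eps$, gives
\[
\E\sum_k\big[\eps^2e(S_k+3)+\eps^3e(S_k+3+4\eps)\big]\lesssim\Lambda .
\]
Since $\tilde e\le e$ and $q=\eps^3$, Lemma~\ref{lem:drift} yields $\eps^3H\lesssim\Lambda$. On the other hand, $p^*=O(\eps^4)$.
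\end{proof}

\section{The GI/GI/1/2* System}\label{sec:12}
This system avoids rounding, but it may serve a packet that is already stale. The cause of the loss is different, although the exponent is the same.

\begin{theorem}\label{thm:12}
(i) For every instance, $P_2\le10(p^*)^{3/4}$.

(ii) There is $c>0$ such that, for every sufficiently small $p>0$, some instance has $p^*\le p$ while every open-loop source has $P\ge cp^{3/4}$ in the GI/GI/1/2* system. The same holds for every prompt discipline that starts a new service at a departure whenever a packet arrived during the service just completed.
\end{theorem}

Part (ii) thus also covers non-preemptive Last-Come-First-Serve, and FCFS with any non-zero waiting room.

\begin{proof}
(i) Use $Q(T,T)$ with $T=L/4$, so that $B_k=\max\{V_k,T\}$. Convexity and~\eqref{eq:L} give $G(T)\le pT$. By Lemma~\ref{lem:stale} with $y=L/4$,
\begin{equation}\label{eq:12}
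\frac{\E[G(B_k)]}T\le\frac{G(T)+\E[G(V_k)]}T\le9p+\alpha^2\pi_k .
\end{equation}
From~\eqref{eq:rec} we have $W_{k+1}+T\mathbf 1\{W_{k+1}>0\}\le W_k+X_k$. Summing over $k$ gives $\sum_{k\le n}\pi_k\le nm/T=4rn$. Hence~\eqref{eq:slow} yields $P_2\le9p+64r^3$. This is at most $10p^{3/4}$ if $r<p^{1/4}/5$. Otherwise we use~\eqref{eq:fast}.

(ii) Use $F_2$, and let $H$ be an integer. In each cell $J_i=[i,i+1)$ select arrival times $a_1<\dots<a_{n_i}$ as follows: $a_1$ is the first in the cell, and $a_{l+1}$ is the first in the cell at or after $a_l+\eps$. Then $0\le n_i\le1/\eps+1$, and every arrival in $J_i$ lies in some $[a_l,a_l+\eps)$. Consequently, for $0<y\le1/4$,
\begin{equation}\label{eq:cover}
|\{t\in J_i:b(t)<y\}|\le y+n_i(y+\eps).
\end{equation}
Write $\beta_i=\int_{J_i}b(t)\,dt$.

Apply Lemma~\ref{lem:costs}(e) to $a_2,\dots,a_{n_i-1}$. In expectation, at least $c_0(n_i-2)^+$ services start in $J_i$ and are followed by a later arrival in $J_i$. For such a service $k$, the event $X_k\ge1$ forces $S_{k+1}=S_k+X_k$. The uniform component of $X_k$ gives $S_k+X_k$ density $\eps/2$ on $J_{i+2}$. Thus $b(S_{k+1})$ has conditional mean at least $\eps\beta_{i+2}/2$. Parts (a), (b) and (c) of Lemma~\ref{lem:costs} now give
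\begin{equation}\label{eq:R}
\eps^3\sum_{i=0}^{H-1}R_i\lesssim\Lambda ,
\end{equation}
where
\[
R_i=|\Gamma\cap J_i|+\eps(n_{i+2}-2)^++(n_i-2)^+\beta_{i+2}.
\]

Let $\rho_i=(n_i+1)/(n_{i+2}+1)$. We claim that $R_i\ge\rho_i/64$.

\textbf{Case 1:} $n_i\le2$. Then $\rho_i\le3$, and~\eqref{eq:cover} with $y=1/4$ gives $|\Gamma\cap J_i|\ge1/8$.

\textbf{Case 2:} $n_{i+2}>1/(2\eps)$. Then $\rho_i\le3$, and the second term of $R_i$ is at least $1/4$.

\textbf{Case 3:} $n_i\ge3$ and $n_{i+2}\le1/(2\eps)$. Apply~\eqref{eq:cover} to $J_{i+2}$ with $y=1/(4n_{i+2}+4)$. Its right side is at most $3/4$, so $\beta_{i+2}\ge y/4$. Also $n_i-2\ge(n_i+1)/4$. The third term of $R_i$ is therefore at least $\rho_i/64$.

This proves the claim. Since $\rho_i\ge1+\ln\rho_i$ and the logarithms telescope,
\[
\sum_{i=0}^{H-1}\rho_i\ge H-2\ln(1/\eps+2).
\]
Together with~\eqref{eq:R}, this gives $\eps^3H\lesssim\Lambda$, while $p^*=O(\eps^4)$.
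\end{proof}

We can now compare the two systems of~\cite{source}, each at its best sampling period.

\begin{corollary}\label{cor:compare}
For every instance, $P_1\le14P_2^{3/4}$ and $P_2\le10P_1^{3/4}$. In neither inequality can the exponent be increased, whatever the constant.
\end{corollary}
\begin{proof}
The inequalities hold because $p^*\le\min\{P_1,P_2\}$. For sharpness, in view of the two lower bounds above, it suffices to show that $P_1=O(\eps^4)$ for $F_2$ and $P_2=O(\eps^4)$ for $F_1$. We apply~\eqref{eq:slow} with $T=1/4$.

For $F_2$ in $Q(T,\infty)$, the event $T\lceil X/T\rceil+X'>6$ requires that one service be long and the other not short. It has probability $O(\eps^4)$, so $\E[G(B_k)]=O(\eps^4)$ by~\eqref{eq:G}.

For $F_1$ in $Q(T,T)$, a short service gives $W_{k+1}\le(W_k+\eps-1/4)^+\le4\eps W_k$. A service of length $3$ or $23/4$ leaves $W_k$ unchanged, and one of length $3+4\eps$ raises it by at most $4\eps$. Hence $\E[W_{k+1}]\le7\eps\E[W_k]+4\eps^3$, and $\E[W_k]=O(\eps^3)$ uniformly in $k$. Since $G(T)=0$ and $\P(X+X'>23/4)=O(\eps^2)$, equation~\eqref{eq:shift} gives $\E[G(B_k)]\le\E[G(X)]+O(\eps^5)=O(\eps^4)$.
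\end{proof}

The instances of Table~\ref{tab} describe a server that is usually fast and occasionally stalls. When the tail of $X$ decays on the scale of its mean, the loss is at most logarithmic. This covers the exponential, shifted exponential and deterministic service times simulated in~\cite{source}.

\begin{corollary}
If $p^*>0$ and $\Fb(x)\le\exp(1-x/m)$ for all $x\ge0$, then $\max\{P_1,P_2\}\le p^*\big(15+2\ln(1/p^*)\big)$.
\end{corollary}
\begin{proof}
If $1/r\le4+2\ln(1/p)$, use~\eqref{eq:fast}. Otherwise $\alpha\le\sqrt p$, and~\eqref{eq:11} and~\eqref{eq:12} give $P_1\le15p$ and $P_2\le10p$.
\end{proof}

\section{The FCFS System}\label{sec:fcfs}
An FCFS queue needs spare capacity to clear a backlog, and that spare capacity itself can cause violations. A period slightly above $d/2$ balances the two effects.

\begin{theorem}\label{thm:fcfs}
(i) For every instance, $P_{\rm F}\le8\sqrt{p^*}$.

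(ii) For every $p\in(0,1]$, some instance has $p^*\le p$ while every open-loop source has $P\ge\sqrt p/32$ under FCFS.
\end{theorem}
\begin{proof}
(i) We may assume $p^*<p\le1/64$. Let $\kappa=p/(1-p)$. From $L-d\le G(L)\le pL$ we get $pL\le\kappa d$. Therefore
\[
\E[(X-d)^+]\le\E[G(X)]=\int_0^\infty\Fb(u)\Fb(d-u)\,du\le\kappa d .
\]
For $0<y\le d/2$, restricting the integral to $|u-d/2|\le y$ shows that $2y\Fb(d/2+y)^2\le\kappa d$. Integrating the resulting bound on $\Fb$ gives
\begin{equation}\label{eq:half}
\E[(X-d/2)^+]\le(\sqrt\kappa+\kappa)d .
\end{equation}
Let $\zeta_i=(X_i+X_{i-1}-d)^+$. By~\eqref{eq:G},
\[
\E[\zeta_i]=\E[G(X)]+\E[(X-d)^+]\le2\kappa d .
\]

Take $T=d/2+\eta$ with $\eta=d\sqrt{\kappa/2}$. By~\eqref{eq:cycle} and Lindley's recursion, the late part of $(\TA(k-1),\TA(k)]$ has length $\min\{T,(2\eta+M_k)^+\}$, where
\[
M_k=W_k+X_k-T=\max_{1\le j\le k}\sum_{i=j}^k(X_i-T).
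\]
Pair the terms of an even-length sum backwards from $k$, and those of an odd-length sum backwards from $k-1$. A pair $(i,i-1)$ contributes at most $\zeta_i-2\eta$, and within each pairing the $\zeta_i$ are i.i.d.

The maximal ergodic inequality states that the running averages of non-negative i.i.d.\ variables ever exceed a level $y$ with probability at most their mean divided by $y$. So, outside an event of probability $2\kappa d/\eta$, neither pairing has a positive partial sum. In that case $M_k\le(X_k-d/2)^+$. Using~\eqref{eq:half},
\begin{align*}
P_{\rm F}&\le\frac{2\eta+(\sqrt\kappa+\kappa)d}{d/2}+\frac{2\kappa d}\eta\\
&=(2+4\sqrt2)\sqrt\kappa+2\kappa\le8\sqrt p .
\end{align*}

(ii) Let $d=2$ and $\delta=p/4$. Let $X=3$ with probability $\delta$ and $X=1$ otherwise. Lemma~\ref{lem:opt} with $\theta=0$ gives $p^*\le\E[X+X'-2]=p$.

Fix the arrival times, and let $\Sigma$ be the set of $t$ with no arrival in $[t,t+1]$. Every $t\in\Sigma$ is late. Put $n=\lceil\delta^{-1/2}\rceil$, and consider a window $J$ of length $2n$. If $|\Sigma\cap J|\ge1$, the late times in $J$ have measure at least $1$.

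Suppose instead that $|\Sigma\cap J|<1$, and let $(a,t)\subset J$. Each point of $(a,t-1)\setminus\Sigma$ lies within one unit before an arrival in $(a,t)$. Hence $(a,t)$ contains more than $t-a-2$ arrivals. In particular, the first half of $J$ contains at least $n-1$ arrivals. With probability at least $(n-1)\delta/2$, one of them, say at time $a$, needs service time $3$.

On that event, let $t$ lie in the second half of $J$. The packets arriving in $[a,t)$ bring more than $3+(t-a-2)$ units of work, so they finish after $t+1$. Every later packet departs after $t+2$, and $t$ is late. The expected late measure in $J$ is thus at least $n(n-1)\delta/2\ge1/4$.

Summing over disjoint windows gives $P\ge1/(8n)\ge\sqrt p/32$.
\end{proof}

\section{General Prompt Disciplines}\label{sec:prompt}
Corollary~\ref{cor:compare} shows that dropping and storing fail on different instances. The system $Q(T,z)$ chooses between them at every departure. Let $P_Q$ be the infimum of its violation probability over $T$ and $z$. We show that this one threshold raises the exponent to $6/7$. With a periodic source, no larger buffer or more elaborate prompt rule raises it further.

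\begin{theorem}\label{thm:prompt}
(i) For every instance, $P_Q\le31(p^*)^{6/7}$.

Moreover, there is $c>0$ such that the following hold for every sufficiently small $p>0$.

(ii) Some instance has $p^*\le p$ while $P\ge cp^{6/7}$ for every periodic source and every prompt discipline.

(iii) Some instance has $p^*\le p$ while $P\ge cp^{7/8}$ for every open-loop source and every prompt discipline.
\end{theorem}
\begin{proof}
(i) If $r\ge p^{1/7}/16$, use $P_Q\le P_1$ and~\eqref{eq:fast}. Otherwise $\alpha\le p^{1/7}/4\le1/4$. Take $z,T$ from Lemma~\ref{lem:L} with $s=p^{2/7}$, and use $Q(T,z)$.

If $W_{k+1}>0$, then either $X_k>z$, or both $W_k>0$ and $X_k>z-T\ge L/4$. Hence $\pi_{k+1}\le s+\alpha\pi_k$, and $\pi_k\le2s$ for all $k$.

Let $\gamma_k=\E[G(V_k)]$. Since $W_{k+1}\le(V_k-z)^+$, we have
\[
G(z+W_{k+1})-G(z)\le G(V_k).
\]
Lemma~\ref{lem:stale}, with $y=z$ and $w=W_{k+1}$, therefore gives
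\begin{align*}
\gamma_{k+1}&\le pL+4pT+s^2T\pi_{k+1}+2\alpha\gamma_k\\
&\le2pL+2s^3T+\gamma_k/2 .
\end{align*}
As $\gamma_1\le pL$, it follows that $\gamma_k\le4pL+4s^3T$ for all $k$.

If $V_k>z$, then $B_k=V_k$. If $V_k\le z$, then $B_k\le z$. If $X_k\le L/4$, then $B_k\le L$. Thus $\E[G(B_k)]\le\gamma_k+\alpha G(z)+G(L)$. By~\eqref{eq:slow} and $L\le5T$,
\[
P_Q\le25p+5\alpha p/s+4s^3\le31p^{6/7}.
\]

(ii) Use $F_3$, so that $q=\eps^6$ and $h=\eps^2$. If $T\ge1/2$, then $|\Gamma|\ge H/2-1/4$, and Lemma~\ref{lem:costs}(a) gives $qH\lesssim\Lambda$. Assume from now on that $T<1/2$.

Let $N_0$ be the number of services that start at an arrival instant in $[0,H]$. An idle period ends only at an arrival. So if no service starts at an arrival instant, the server was busy throughout the preceding period. Hence $H\le TN_0+\sum_kX_k$. By Wald's identity, $\E\sum_kX_k\le19\eps\E[N]$. In view of Lemma~\ref{lem:costs}(b), it suffices to prove
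\begin{equation}\label{eq:N0}
qT\,\E[N_0]\lesssim\Lambda .
\end{equation}
For $T\le8\eps$ this follows from Lemma~\ref{lem:costs}(b) again.

Let $8\eps<T<1/2$ and $x=3/2+\eps$. The functions $b$ and $e$ have period $T$. Apply Lemma~\ref{lem:costs}(d) to the values $x$ and $3$, and keep only the services counted by $N_0$. This gives $q(K+K')\E[N_0]\lesssim\Lambda$, where
\[
K=\min\Big\{e(x),\frac{b(x)}\eps\Big\},\quad K'=\min\Big\{\frac{e(3)}{\eps^2},b(3)\Big\}.
\]
Suppose that $K<T/8$. Then $-T/8<x-nT<\eps T/8$ for some integer $n$. Since $3=2x-2\eps$, we obtain
\[
-T/2<3-2nT<-\eps .
\]
Thus $e(3)>\eps$ and $b(3)\ge T/2$, so $K'\ge T/2$. In all cases $K+K'\ge T/8$, which proves~\eqref{eq:N0}. Finally, $p^*=O(\eps^7)$.

(iii) Use $F_4$, so that $q=\eps^7$ and $h=\eps^2$. For every $t$,
\[
\min\{\eps^5e(t),\eps^4b(t)\}\ge\eps^5\tilde e(t).
\]
Lemma~\ref{lem:costs}(d), applied to the values $3-4\eps$ and $3$, then gives
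\[
\E\sum_k\big[\eps^6\tilde e(S_k+3-4\eps)+\eps^7\tilde e(S_k+3)\big]\lesssim\Lambda .
\]
Lemma~\ref{lem:drift} yields $\eps^7H\lesssim\Lambda$, while $p^*=O(\eps^8)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
We have determined, up to absolute constants, the worst-case loss in AoI violation probability when feedback is replaced by a standard non-preemptive queue. The exponent is $1/2$ for FCFS and $3/4$ for both GI/GI/1/1 and GI/GI/1/2*, and periodic sampling attains the best open-loop exponent in each case. Among all prompt disciplines with a periodic source the best exponent is $6/7$, and one buffer slot with one age threshold attains it.

For prompt disciplines with arbitrary open-loop sources, we have shown only that the best exponent lies in $[6/7,7/8]$. Its exact value is open. Also, the bounds with exponents $3/4$ and $6/7$ use a very high sampling rate on some instances. It would be useful to know the exponents under a cap on that rate, and when the service-time distribution has to be learned.

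\appendix

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
The policy $\TA(k+1)=S_{k+1}=S_k+\max\{X_k,\theta\}$ attains the ratio in the lemma, by~\eqref{eq:cycle}, Wald's identity and the elementary renewal theorem.

For the converse, let $p\ge0$ be smaller than the infimum, so that $p<1$. The convex function $G(y)-py$ is at least $-d$ and has a minimizer $\theta\ge0$. Put
\[
\psi(x)=\min_{y\ge x}\{G(y)-py\}.
\]
The minimum is attained at $\max\{x,\theta\}$, so $\E[\psi(X)]\ge0$. Also $-d\le\psi(x)\le x$.

Consider any causal policy, and let $\sigma(t)$ be the first service start at or after $t$. The time $t$ is late if that service ends after $t+d$. With $\varphi(\infty)=1$, causality gives
\[
\Lambda(H)\ge\E\int_0^H\varphi(\sigma(t)-t)\,dt .
\]
The $N$ service starts in $[0,H]$ cut it into intervals, and one of length $y$ contributes at least $G(y)$ to the integral. This is at least $py+\psi(X_k)$ for the interval $[S_k,S_{k+1}]$, and at least $py-d$ for the two end intervals. Set $X_0=0$. Since $\{N\ge k\}$ is independent of $X_k$, Wald's identity gives
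\[
\Lambda(H)\ge pH-2d+\E[N]\,\E[\psi(X)]-\E[X_N].
\]
For every $M$ we have $\E[X_N]\le M+\E[N]\,\E[X\mathbf 1\{X>M\}]$. Since $\E[N]=O(H)$, it follows that $\E[X_N]=o(H)$. Hence $\liminf\Lambda(H)/H\ge p$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:costs}}\label{app:costs}
Changing the horizon by a bounded amount changes $\Lambda$ by a bounded amount, so we ignore such changes. By causality, the service times from the first service that starts after a fixed time onwards are i.i.d.\ copies of $X$.

(a) For almost every $t\in\Gamma$ there is no arrival in $[t-1/4,t]$. If the first service that starts after $t$ is long or does not exist, no packet generated after $t$ is delivered by $t+23/4$. Hence $t-1/4$ is late with probability at least $q$.

(b) Every time in $(S_k,\TD(k+1)-6)$ is late, because the first $k$ services carry packets generated no later than $S_k$. These intervals, which may be empty, are disjoint since $X_{k+1}<6$. Let $\ell_k$ be the length of the $k$th, truncated at $1$. Then
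\begin{equation}\label{eq:ell}
\E\sum_k\ell_k\lesssim\Lambda .
\end{equation}
Given the history up to $S_k$, with probability at least $\eps q$ we have $X_k\ge1$ and service $k+1$ long. In that case $\ell_k\ge3/4$.

(c) Suppose $X_k=X_{k+1}=3$, which has conditional probability $h^2$. The first $k$ services carry packets generated no later than $S_k-b(S_k)$, and $\TD(k+1)\ge S_k+6$. So every time in $(S_k-b(S_k),S_k)$ is late. The starts of services of length $3$ are at least $3$ apart, so these intervals are disjoint.

(d) Suppose $X_k=x$, which has conditional probability $w$. By promptness, $S_{k+1}$ is either the first arrival time at or after $S_k+x$, or $S_k+x$ itself. In the first case, $X_{k+1}\ge6-x$ implies $\ell_k\ge e(S_k+x)$. In the second case, $b(S_{k+1})=b(S_k+x)$. Given the history up to $S_{k+1}$, the mean of $\ell_k+h^2b(S_{k+1})\mathbf 1\{S_{k+1}=\TD(k)\}$ is thus at least the minimum in the statement. Now sum over $k$, and use~\eqref{eq:ell} and (c). In GI/GI/1/1 the first case always applies.

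(e) By promptness some service is in progress at $a$, and it started in $(a-6,a]$. Suppose that the first $\lceil6/\eps\rceil$ services starting after $a-6$ are short. Then every service starting in $(a-6,a]$ is short, so the one in progress started after $a-\eps$. This event has probability at least $(1-3\eps)^{\lceil6/\eps\rceil}$, which is bounded away from zero. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
If $\tilde e(u)<1$, there is an arrival in $[u-\eps,u+\tilde e(u)]$. Fix $t\in[0,H]\setminus\Gamma$, and apply Lemma~\ref{lem:costs}(e) to the arrival at $t-b(t)$. With probability at least $c_0$, some $k$ satisfies
\[
0\le t-S_k<b(t)+\eps<1 .
\]
For this $k$ we have two implications.
\begin{itemize}
\item If $t-S_k\ge\tilde e(S_k+x)$, there is an arrival in $[S_k+x-\eps,\,t+x]$. Hence $b(t+x)\le b(t)+2\eps$.
\item If $t-S_k\ge4\eps+\tilde e(S_k+x+4\eps)$, there is an arrival in $[S_k+x+3\eps,\,t+x]$. Hence $b(t+x)\le b(t)-2\eps$.
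\end{itemize}
Let $E_1$ and $E_2$ be the subsets of $[0,H]\setminus\Gamma$ on which $b(t+x)-b(t)$ exceeds $2\eps$ and $-2\eps$, respectively. These sets are deterministic. The implications and Fubini's theorem give
\begin{align*}
c_0|E_1|&\le\E\sum_k\tilde e(S_k+x),\\
c_0|E_2|&\le\E\sum_k\big[4\eps+\tilde e(S_k+x+4\eps)\big].
\end{align*}
On $\Gamma$ we have $b(t+x)-b(t)\le0$. Since $0\le b\le1/4$ and $x\le4$,
\begin{align*}
-1&\le\int_0^H\big(b(t+x)-b(t)\big)\,dt\\
&\le|E_1|+2\eps|E_2|-2\eps\big(H-|E_2|-|\Gamma|\big).
\end{align*}
Therefore $H\le(|E_1|+1)/(2\eps)+2|E_2|+|\Gamma|$. Multiply by $q$. The hypothesis and parts (a) and (b) of Lemma~\ref{lem:costs} then give $qH\lesssim\Lambda$. \hfill$\square$

\begin{thebibliography}{14}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, 2016. arXiv:1506.08637.
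\bibitem{inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{kesidis} G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, ``Age of information without service preemption,'' arXiv:2104.08050, 2021.
\bibitem{soysal} A. Soysal and S. Ulukus, ``Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization,'' arXiv:1905.13743, 2019.
\bibitem{source} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds,'' in \emph{Proc. IEEE INFOCOM}, 2019. arXiv:1905.04068.
\bibitem{fcfs} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' \emph{IEEE Trans. Commun.}, 2021. arXiv:1910.09949.
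\bibitem{yates} R. D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{suncyr} Y. Sun and B. Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' \emph{J. Commun. Netw.}, 2019. arXiv:1812.07241.
\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, 2019. arXiv:1709.04956.
\bibitem{kavitha} V. Kavitha, E. Altman, and I. Saha, ``Controlling packet drops to improve freshness of information,'' arXiv:1807.09325, 2018.
\bibitem{kam} C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier, and A. Ephremides, ``On the age of information with packet deadlines,'' \emph{IEEE Trans. Inf. Theory}, 2018.
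\bibitem{zou} P. Zou, O. Ozel, and S. Subramaniam, ``Waiting before serving: A companion to packet management in status update systems,'' arXiv:1901.02873, 2019.
\end{thebibliography}

\end{document}
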